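# AN INERTIA THEOREM FOR SINKHORN DIVERGENCES: EXACT MINIMA, NEGATIVE SPHERES, AND RE-ENTRANT GRAPH METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric cost $c$ on a finite set, Eriksson's trichotomy says that the Sinkhorn divergence $S_\varepsilon$ is definite, semidefinite or indefinite exactly when the Gibbs kernel $e^{-c/\varepsilon}$ is. We determine the depth and the shape of the negative region, for every continuous symmetric cost on a compact metric space. First, $\min S_\varepsilon=-\varepsilon\log\kappa$, where $\kappa$ is the best constant in the Cauchy–Schwarz inequality for the Gibbs kernel on nonnegative measures. Second, if the kernel has $n_-<\infty$ negative squares, then $\{S_\varepsilon<0\}$ is homotopy equivalent to the sphere $\mathbb S^{n_--1}$; if $n_-=\infty$, it is nonempty and contractible. If $n_-$ and the nullity $n_0$ are both finite, the off-diagonal part of $\{S_\varepsilon\le0\}$ is homotopy equivalent to $\mathbb S^{n_-+n_0-1}$. The trichotomy records only which of these two sets are empty. Third, we characterize the targets $\mu$ for which $S_\varepsilon(\mu,\cdot)\ge0$, by a condition that depends only on $\operatorname{supp}\mu$. It follows that $n_-$ is the least number of continuous features whose squared discrepancy, added to $S_\varepsilon$, restores nonnegativity. We also obtain a sharp lower bound for nonnegative zero-diagonal costs on $n$ points, and show that approximating the minimum is NP-hard. Finally, we exhibit graph metrics with disconnected positivity sets, which answers a question of Eriksson.

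*2020 Mathematics Subject Classification.* Primary 49Q22; Secondary 46C20, 55P15, 90C26.

## 1. Introduction

Let $X$ be a compact metric space, $c:X\times X\to\mathbb R$ a continuous symmetric cost, and $\varepsilon>0$. For $\alpha,\beta$ in the set $\mathcal P$ of Borel probability measures on $X$, the entropic transport cost and the Sinkhorn divergence [5, 6] are

$$\mathrm{OT}_\varepsilon(\alpha,\beta):=\min_{\pi\in\Pi(\alpha,\beta)}\Big\{\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta)\Big\},$$

$$S_\varepsilon(\alpha,\beta):=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta).$$

Feydy et al. [5] showed, for Lipschitz costs, that $S_\varepsilon$ is positive off the diagonal when $k:=e^{-c/\varepsilon}$ is a positive definite universal kernel. For such kernels, Lavenant et al. [8, 9] computed the diagonal Hessian and developed the associated Riemannian geometry. Eriksson [4, Theorem 3.1] treated all symmetric costs on a *finite* set. He proved that $S_\varepsilon$ is positive off the diagonal, nonnegative with extra zeros, or somewhere negative, according as the least eigenvalue of $k$ is positive, zero or negative.

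The converse in [4] comes from the Hessian at the diagonal, so it gives only local information. This leaves four questions.

1. *Depth.* How negative is $S_\varepsilon$, and where is its minimum attained?
2. *Shape.* What does the negative region look like, and does it detect more of the spectrum than the sign of one eigenvalue?
3. *Targets.* Which measures $\mu$, with or without full support, minimize their own loss $S_\varepsilon(\mu,\cdot)$?
4. *Metrics.* Can the set of $\varepsilon$ with $S_\varepsilon\ge0$ be disconnected when $c$ is a metric [4, Remark 5.3]?

To state the answers, let $\mathcal M$ be the space of finite signed Borel measures on $X$, with positive cone $\mathcal M_+$, and put

$$Kw(x):=\int k(x,y)\,dw(y),\qquad K(w,w'):=\int Kw\,dw',\qquad K(w):=K(w,w).$$

Let $n_-$ be the supremum of the dimensions of the subspaces of $\mathcal M$ on which this form is negative definite. Let $n_0:=\dim\ker K$, and set

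$$\kappa:=\max_{u,v\in\mathcal M_+\setminus\{0\}}\frac{K(u,v)}{\sqrt{K(u)K(v)}}\ \ge1.$$

For finite $X$, the numbers $n_-$ and $n_0$ count the negative and zero eigenvalues of the Gibbs matrix.

**Overview of Main Results.**

- **Sublevel Sets (Theorem 2.2).** Every sublevel set of $S_\varepsilon$ is homotopy equivalent to the corresponding sublevel set of an explicit function of $K$ that involves no transport problem.
- **The Inertia Theorem (Theorem 3.1).** One has $\min S_\varepsilon=-\varepsilon\log\kappa$, and a negative minimum is attained only at pairs with disjoint supports. The negative set has the homotopy type of $\mathbb S^{n_--1}$ when $n_-$ is finite. The off-diagonal nonpositive set has that of $\mathbb S^{n_-+n_0-1}$ when $n_-+n_0$ is finite. A target $\mu$ minimizes $S_\varepsilon(\mu,\cdot)$ exactly when $K(w)\ge0$ for all $w$ that are nonnegative outside $\operatorname{supp}\mu$.
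- **Repair (Corollary 3.3).** A penalty $|\Phi(\alpha)-\Phi(\beta)|^2$ with $\Phi:\mathcal P\to\mathbb R^m$ continuous can make $S_\varepsilon$ nonnegative if and only if $m\ge n_-$.
- **Extremal Costs (Theorems 4.1–4.3).** We find the minimizers on complete bipartite graphs in the indefinite regime and bound the depth on $n$ points. We also find the order of the depth for $|x-y|^p$, $p>2$, on compact sets with nonempty interior.
- **Re-Entrant Metrics (Theorem 5.1).** Question 4 has a positive answer, with arbitrarily many components.

The change of variables $\alpha\mapsto u_\alpha$ used below, and lower bounds for $S_\varepsilon$ in terms of it, come from [5, 8, 9] and [4]. Infimal representations of debiasable costs are studied in [1]. On a finite set, our key identity is an instance of Toland's duality for differences of convex functions [14], and Zhang [15] has shown that this duality preserves the homotopy type of sublevel sets. We give a direct argument, because we need arbitrary measures, the weak topology, the exchange symmetry and control of the diagonal.

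## 2. Dual Structure and the Sublevel Sets of $S_\varepsilon$

Spaces of measures carry the weak-* topology, in which $\mathcal M_+$ is metrizable. We write $\|\cdot\|$ for the total variation norm and $w=w_+-w_-$ for the Jordan decomposition. By the Arzelà–Ascoli theorem, $w\mapsto Kw\in C(X)$ is continuous on bounded sets and on $\mathcal M_+$. Since $k$ is bounded above and below by positive constants, the set

$$\mathcal U:=\{u\in\mathcal M_+:K(u)=1\}$$

is compact. In particular the maximum defining $\kappa$ exists.

The symbol $\Delta$ denotes the diagonal of $\mathcal P^2$ or $\mathcal U^2$. A map is *equivariant* if it intertwines the natural involutions: exchange of the two entries on pairs, and $w\mapsto-w$ on vector spaces and spheres.

For nonzero $u,v\in\mathcal M_+$ define

$$\pi_{u,v}:=\frac{k\,(u\otimes v)}{K(u,v)},\qquad B(u,v):=\Big(\frac{(Kv)\,u}{K(u,v)},\frac{(Ku)\,v}{K(u,v)}\Big),\qquad R(u,v):=-\varepsilon\log\frac{K(u,v)}{\sqrt{K(u)K(v)}}.$$

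Thus $B(u,v)$ is the pair of marginals of the probability measure $\pi_{u,v}$. All three objects are unchanged when $u$ and $v$ are rescaled separately. For $\alpha\in\mathcal P$ we write $\mathrm{KL}(\alpha\|u)=\int\log(d\alpha/du)\,d\alpha$, or $+\infty$ if $\alpha\not\ll u$.

We use one standard fact, which requires no definiteness of $k$ (see [12]). For all $\alpha,\beta\in\mathcal P$ there are $f,g\in C(X)$ such that $e^{(f\oplus g-c)/\varepsilon}\,\alpha\otimes\beta$ has marginals $\alpha$ and $\beta$, and this coupling is optimal.

**Lemma 2.1 (Two charts and an identity).** *For $\alpha,\beta\in\mathcal P$ and nonzero $u,v\in\mathcal M_+$, put*

$$D(\alpha,\beta;u,v):=\mathrm{OT}_\varepsilon(\alpha,\beta)+\varepsilon\,\mathrm{KL}(\alpha\|u)+\varepsilon\,\mathrm{KL}(\beta\|v)+\varepsilon\log K(u,v).$$

(a) *One has $D=\varepsilon\min_{\pi\in\Pi(\alpha,\beta)}\mathrm{KL}(\pi\|\pi_{u,v})$. Hence $D$ is nonnegative, is convex in $(\alpha,\beta)$, and vanishes exactly when $(\alpha,\beta)=B(u,v)$.*

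(b) *The map $B:\mathcal U^2\to\mathcal P^2$ is an equivariant homeomorphism. Each $\alpha\in\mathcal P$ equals $(Ku_\alpha)u_\alpha$ for a unique $u_\alpha\in\mathcal U$, and $F(\alpha,\beta):=(u_\alpha,u_\beta)$ is an equivariant homeomorphism $\mathcal P^2\to\mathcal U^2$.*

(c) *The function $J:=R(u,v)+D(\alpha,\beta;u,v)$ satisfies*

$$J(\alpha,\beta;u,v)=S_\varepsilon(\alpha,\beta)+\tfrac12D(\alpha,\alpha;u,u)+\tfrac12D(\beta,\beta;v,v).\tag{1}$$

*Proof. Proof of (a).* For $\pi\in\Pi(\alpha,\beta)$, the chain rule for relative entropy gives, in $[0,\infty]$,

$$\mathrm{KL}(\pi\|\pi_{u,v})=\frac1\varepsilon\int c\,d\pi+\mathrm{KL}(\pi\|\alpha\otimes\beta)+\mathrm{KL}(\alpha\|u)+\mathrm{KL}(\beta\|v)+\log K(u,v).\tag{2}$$

Minimize over $\pi$. Convexity follows because $\mathrm{KL}(\cdot\|\pi_{u,v})$ is convex and the marginal constraints are linear.

*Proof of (b).* The map $B$ is continuous and equivariant, and it is onto by the fact quoted above. If $B(u,v)=(\alpha,\beta)$, the last three terms of (2) are finite, so $\pi_{u,v}$ is the unique optimal coupling of $(\alpha,\beta)$. This determines $u\otimes v$ up to a scalar, and hence determines $(u,v)\in\mathcal U^2$. By compactness, $B$ is a homeomorphism.

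An equivariant bijection maps $\Delta$ onto $\Delta$. Since $B(u,u)=((Ku)u,(Ku)u)$ for $u\in\mathcal U$, the remaining assertions follow.

*Proof of (c).* Both sides of (1) equal

$$\mathrm{OT}_\varepsilon(\alpha,\beta)+\varepsilon\,\mathrm{KL}(\alpha\|u)+\varepsilon\,\mathrm{KL}(\beta\|v)+\tfrac\varepsilon2\log K(u)+\tfrac\varepsilon2\log K(v).\qquad\square\tag{3}$$

For $z\in\mathcal P^2$ and $y\in\mathcal U^2$, the lemma gives

$$\begin{aligned}J(z;y)&\ge R(y),&&\text{with equality iff }z=B(y),\\ J(z;y)&\ge S_\varepsilon(z),&&\text{with equality iff }y=F(z).\end{aligned}\tag{4}$$

So $S_\varepsilon$ lies between two reparametrizations of the same function.

**Theorem 2.2 (Two-sided bound and equivalence of sublevel sets).**

(a) *On $\mathcal P^2$,*

$$R\circ F\ \le\ S_\varepsilon\ \le\ R\circ B^{-1}.\tag{5}$$

(b) *For every $r\in\mathbb R$, the maps $F$ and $B$ restrict to mutually inverse equivariant homotopy equivalences*

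$$\{S_\varepsilon<r\}\simeq\{R<r\},\qquad\{S_\varepsilon\le r\}\simeq\{R\le r\},\qquad\{S_\varepsilon\le0\}\setminus\Delta\simeq\{R\le0\}\setminus\Delta,$$

*where the sets on the right are taken in $\mathcal U^2$.*

*Proof. Proof of (a).* Apply (4) with $y=F(z)$, and then with $z=B(y)$.

*Proof of (b).* By (a) and Lemma 2.1(b), $F$ and $B$ map the indicated sets into each other. It suffices to join $BF$ and $FB$ to the identity by equivariant homotopies that remain in these sets.

Given $z\in\mathcal P^2$, put $y=F(z)$ and $z_t:=(1-t)z+tB(y)$. Convexity of $J(\cdot;y)$ and (4) give

$$S_\varepsilon(z_t)\le J(z_t;y)\le(1-t)S_\varepsilon(z)+tR(y)\le S_\varepsilon(z).\tag{6}$$

Given $y=(u,v)\in\mathcal U^2$, put $z=(\alpha,\beta)=B(y)$. Then $u=e^{f_0}\alpha$ and $u_\alpha=e^{f_1}\alpha$, where

$$f_0=\log\frac{K(u,v)}{Kv},\qquad f_1=-\log Ku_\alpha.$$

These functions depend continuously on $y$ in the uniform norm. Let $u_t\in\mathcal U$ be the normalization of $e^{(1-t)f_0+tf_1}\alpha$. Define $v_t$ in the same way, and put $y_t=(u_t,v_t)$. This is a homotopy from $y$ to $FB(y)$.

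The expression (3) is invariant under rescaling of $u$ and $v$. Moreover $\mathrm{KL}(\alpha\|e^f\alpha)=-\int f\,d\alpha$ is linear in $f$, and $\log K(e^f\alpha)$ is convex in $f$ by Hölder's inequality. Therefore

$$R(y_t)\le J(z;y_t)\le(1-t)R(y)+tS_\varepsilon(z)\le R(y).\tag{7}$$

Both homotopies are equivariant, and (6) and (7) prove the first two equivalences.

For the third, suppose that $S_\varepsilon(z)\le0$ and $z_t\in\Delta$ for some $t$. Then $S_\varepsilon(z_t)=0$, so (6) is a chain of equalities. By (4), $F(z)=F(z_t)$, whence $z\in\Delta$. Similarly, if $R(y)\le0$ and $y_t\in\Delta$, then (7) is a chain of equalities. So $B(y)=B(y_t)$, whence $y\in\Delta$. Thus homotopies starting off the diagonal in these sets never meet it. $\square$

## 3. The Inertia Theorem

We use the convention $\mathbb S^{-1}=\emptyset$.

**Theorem 3.1 (Inertia theorem for Sinkhorn divergences).** *Let $X$ be a compact metric space, let $c$ be continuous and symmetric, and let $\varepsilon>0$.*

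(a) Exact minimum. *One has*

$$\min_{\mathcal P^2}S_\varepsilon=-\varepsilon\log\kappa,$$

*and $(\alpha,\beta)$ is a minimizer if and only if $K(u_\alpha,u_\beta)=\kappa$.*

- *If $n_-=0$, then $\kappa=1$, and $S_\varepsilon(\alpha,\beta)=0$ exactly when $u_\alpha-u_\beta\in\ker K$.*
- *If $n_->0$, then $\kappa>1$, and the two measures in any minimizer have disjoint supports. If also $c$ is $L$-Lipschitz in each variable, these supports are at distance at least $|\min S_\varepsilon|/L$.*

(b) The negative set. *If $n_-<\infty$, then $\{S_\varepsilon<0\}$ is equivariantly homotopy equivalent to $\mathbb S^{n_--1}$. If $n_-=\infty$, it is nonempty and contractible.*

(c) The nonpositive set. *The set $\{S_\varepsilon\le0\}\setminus\Delta$ is empty if and only if $n_-=n_0=0$. If $n_-+n_0<\infty$, it is equivariantly homotopy equivalent to $\mathbb S^{n_-+n_0-1}$.*

(d) Individual targets. *For any $\mu\in\mathcal P$, the following are equivalent:*

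1. *$S_\varepsilon(\mu,\beta)\ge0$ for all $\beta\in\mathcal P$;*
2. *$S_\varepsilon(\mu,\beta)\ge0$ for all $\beta\in\mathcal P$ in some total variation neighborhood of $\mu$;*
3. *$K(w)\ge0$ for every $w\in\mathcal M$ with $\operatorname{supp}w_-\subset\operatorname{supp}\mu$.*

*Proof. Proof of (a).* Since $F$ and $B$ are bijections, (5) gives $\min S_\varepsilon=\min R=-\varepsilon\log\kappa$. It also shows that $F$ sends minimizers of $S_\varepsilon$ to minimizers of $R$.

Conversely, let $(u,v)=F(\alpha,\beta)$ satisfy $K(u,v)=\kappa$. For $x\in X$ and $t\ge0$ we have

$$K(u+t\delta_x,v)\le\kappa\,K(u+t\delta_x)^{1/2},$$

with equality at $t=0$. Differentiating gives $Kv\le\kappa Ku$ on $X$. The two sides are continuous and have the same integral against $u$. Arguing symmetrically in $v$, we obtain

$$Kv=\kappa Ku\ \text{ on }\operatorname{supp}u,\qquad Ku=\kappa Kv\ \text{ on }\operatorname{supp}v.\tag{8}$$

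Hence $B(u,v)=((Ku)u,(Kv)v)=(\alpha,\beta)$. The two bounds in (5) then coincide, and $S_\varepsilon(\alpha,\beta)=-\varepsilon\log\kappa$.

If $n_-=0$, the Cauchy–Schwarz inequality gives $\kappa=1$. It also shows that $K(u-v)=2-2K(u,v)$ vanishes exactly when $u-v\in\ker K$. If instead $\kappa=1$, then

$$K(w)\ge\big(K(w_+)^{1/2}-K(w_-)^{1/2}\big)^2\ge0$$

for all $w$, so $n_-=0$.

Finally, let $\kappa>1$. By (8), the function $\log(Kv/Ku)$ equals $\log\kappa$ on $\operatorname{supp}\alpha=\operatorname{supp}u$ and $-\log\kappa$ on $\operatorname{supp}\beta=\operatorname{supp}v$. The supports are therefore disjoint. When $c$ is $L$-Lipschitz, this function is $2L/\varepsilon$-Lipschitz, which gives the distance bound.

*Proof of (b) and (c).* Consider the cones

$$\mathcal C_<:=\{(u,v)\in\mathcal M_+^2:K(u-v)<0\},\qquad\mathcal C_\le:=\{(u,v)\in\mathcal M_+^2:K(u-v)\le0,\ u\ne v\}.$$

Both entries of a pair in either cone are nonzero, because $k>0$. The intersections of the cones with $\mathcal U^2$ are $\{R<0\}$ and $\{R\le0\}\setminus\Delta$.

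*Step 1: reduction to the cones.* Write $|u|:=K(u)^{1/2}$ for $u\in\mathcal M_+$, and put $\rho:=|u|/|v|$. Then

$$K(u-v)=|u||v|\big(\rho+\rho^{-1}-2e^{-R(u,v)/\varepsilon}\big).\tag{9}$$

The deformation $(u/|u|^t,\,v/|v|^t)$, $0\le t\le1$, preserves $R$ and replaces $\rho$ by $\rho^{1-t}$. So it does not increase the bracket in (9).

It also never makes the two entries equal. Indeed, if $u$ and $v$ are proportional, then $R=0$, and $K(u-v)\le0$ forces $\rho=1$ and $u=v$. Thus each cone retracts equivariantly by deformation onto its intersection with $\mathcal U^2$. By Theorem 2.2,

$$\{S_\varepsilon<0\}\simeq\mathcal C_<,\qquad\{S_\varepsilon\le0\}\setminus\Delta\simeq\mathcal C_\le.\tag{10}$$

*Step 2: projections.* Suppose $n_-<\infty$. Choose $e_1,\dots,e_{n_-}\in\mathcal M$ with $K(e_i,e_j)=-\delta_{ij}$, and let $W$ be their span. The projection

$$pw:=-\sum_iK(w,e_i)\,e_i$$

onto $W$ is weak-* continuous. Its kernel is the $K$-orthogonal complement $W^\perp$. The form is nonnegative on $W^\perp$, since otherwise $W$ could be enlarged.

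Suppose that $n_0<\infty$ as well. By the Hahn–Banach theorem there is a weak-* continuous linear projection $p_0$ onto $\ker K$. Then $\bar pw:=pw+p_0(w-pw)$ projects onto $\bar W:=W\oplus\ker K$, and its kernel is $W^\perp\cap\ker p_0$. This kernel is $K$-orthogonal to $\bar W$.

The form is positive definite on $\ker\bar p$. To see this, let $w\in\ker\bar p$ satisfy $K(w)=0$. By Cauchy–Schwarz on $W^\perp$, the measure $w$ is orthogonal to $W^\perp$ as well as to $W$. Hence $w\in\ker K$, and $w=p_0w=0$.

*Step 3: the spheres.* Let $(\mathcal C,V,Q)$ be either $(\mathcal C_<,W,p)$ or $(\mathcal C_\le,\bar W,\bar p)$. Define

$$\varphi(u,v):=Q(u-v),\qquad\sigma(w):=(w_+,w_-).$$

By Step 2, $\varphi$ maps $\mathcal C$ into $V\setminus\{0\}$, and $\sigma$ maps $V\setminus\{0\}$ into $\mathcal C$. The map $\sigma$ is continuous, because $V$ is finite-dimensional and the Jordan decomposition is norm-continuous. Both maps are equivariant, and $\varphi\sigma$ is the identity.

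Let $(u,v)\in\mathcal C$ and $w=u-v$. Along the segment from $(u,v)$ to $\sigma\varphi(u,v)$ in $\mathcal M_+^2$, the difference of the entries is $w_t=Qw+(1-t)(w-Qw)$. We have $Qw_t=Qw\neq0$ and

$$K(w_t)=K(Qw)+(1-t)^2K(w-Qw)\le K(w).$$

The segment therefore stays in $\mathcal C$. Hence $\mathcal C\simeq V\setminus\{0\}\simeq\mathbb S^{\dim V-1}$ equivariantly.

This proves the finite cases of (b) and (c). If $n_-+n_0>0$, finite or not, there is $w\ne0$ with $K(w)\le0$, and $\sigma(w)\in\mathcal C_\le$. This completes (c).

*Step 4: the case $n_-=\infty$.* The cone $\mathcal C_<$ is clearly nonempty. Let $Z\subset\mathcal C_<$ be compact. On $Z$ the masses are bounded, and $K(u-v)$ is bounded above by a negative constant.

Take a continuous partition of unity $\chi_1,\dots,\chi_N$ subordinate to balls of radius $r$ with centers $x_1,\dots,x_N$, and put $\Lambda w:=\sum_i(\int\chi_i\,dw)\,\delta_{x_i}$. Then $\|\Lambda w\|\le\|w\|$ and

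$$|K(\Lambda w-w,w')|\le\omega(r)\|w\|\|w'\|,$$

where $\omega$ is a modulus of continuity of $k$. So, for small $r$, the segments from $(u,v)\in Z$ to $(\Lambda u,\Lambda v)$ lie in $\mathcal C_<$.

In a negative definite subspace of dimension $N+1$, choose $e\ne0$ with $Ke(x_i)=0$ for all $i$. For $w=u-v$ we get

$$K\big((1-t)\Lambda w+te\big)=(1-t)^2K(\Lambda w)+t^2K(e)<0.$$

The segments from $(\Lambda u,\Lambda v)$ to $(e_+,e_-)$ thus lie in $\mathcal C_<$. Hence $Z$ contracts inside $\mathcal C_<$, and $\mathcal C_<$ is weakly contractible.

Now $\mathcal C_<$ is open in $\mathcal M_+^2$, a separable metrizable convex subset of a locally convex space. It is therefore an absolute neighborhood retract [3] and has the homotopy type of a CW complex [10]. Whitehead's theorem shows that it is contractible.

*Proof of (d).* From (5) and $-\log s\ge1-s$ we recover the bound of [4, (11)]:

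$$S_\varepsilon(\alpha,\beta)\ge\varepsilon\big(1-K(u_\alpha,u_\beta)\big)=\tfrac\varepsilon2K(u_\beta-u_\alpha).\tag{11}$$

Since $(u_\beta-u_\mu)_-\le u_\mu$, condition 3 implies condition 1. Condition 1 trivially implies condition 2.

Suppose that condition 3 fails for $w$, and put $u:=u_\mu$. Every nonnegative measure on $\operatorname{supp}u$ is a weak-* limit of measures $h_ju$ with each $h_j\geq0$ bounded. Approximating $w_-$ in this way, we may assume that $K(w)<0$ and $w\ge-Cu$ for some constant $C$.

The operator $Tg:=K(gu)/Ku$ is compact on $C(X)$. Each value $Tg(x)$ is the average of $g$ against a probability measure with support $\operatorname{supp}u$. Suppose $Tg=-g$, and let $|g|$ be maximal at $x_0$. Then $g\equiv-g(x_0)$ on $\operatorname{supp}u$. Consequently $g=-Tg\equiv g(x_0)$ on $X$, and so $g=0$.

By the Fredholm alternative, there is $g\in C(X)$ with $g+Tg=-Kw/Ku$. For small $t>0$, the measures

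$$a_t:=\frac{u}{1-tg},\qquad v_t:=u+t(w+gu)$$

are nonnegative, and $Kv_t=(1-tg)Ku$. Hence $(Kv_t)a_t=\mu$ and $K(a_t,v_t)=1$. It follows that $B(a_t,v_t)=(\mu,\beta_t)$, where $\beta_t=(Ka_t)v_t$ satisfies $\|\beta_t-\mu\|=O(t)$.

Also $v_t-a_t=tw+O(t^2)$ in total variation. By (5) and $\log s\le s-1$,

$$S_\varepsilon(\mu,\beta_t)\le\tfrac\varepsilon2\log\big(K(a_t)K(v_t)\big)\le\tfrac\varepsilon2K(v_t-a_t)=\tfrac\varepsilon2t^2K(w)+O(t^3).$$

This is negative for small $t>0$, so condition 2 fails. $\square$

**Remark 3.2 (The trichotomy as a special case).** The three alternatives of [4, Theorem 3.1] are the cases $n_-=n_0=0$, $n_-=0<n_0$, and $n_->0$. Their zero locus is the one in Theorem 3.1(a).

The antisymmetric perturbations of [4] also exist on every compact space. Let $n_->0$, let $\mu$ have full support, and put $u=u_\mu$. By approximation there is a bounded $h$ with $K(hu)<0$. Subtracting $\int h\,d\mu$ from $h$ does not increase $K(hu)$, so we may assume $\int h\,d\mu=0$.

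With $T$ as above and $\eta:=(h-Th)\mu$, the measure $(1+th(x)-th(y))\,\pi_{u,u}$ couples $\mu+t\eta$ and $\mu-t\eta$ for small $t$. Its density with respect to $\pi_{(1+th)u,(1-th)u}$ is $1+O(t^2)$, so the relative entropy is $O(t^4)$. Then $S_\varepsilon\le R+D$ gives

$$S_\varepsilon(\mu+t\eta,\mu-t\eta)\le2\varepsilon t^2K(hu)+O(t^4)<0$$

for small $t\neq0$.

The spheres obstruct any low-dimensional correction of $S_\varepsilon$, linear or not.

**Corollary 3.3 (The exact dimension of a repair).** *Let $m\ge0$ be an integer. There is a continuous map $\Phi:\mathcal P\to\mathbb R^m$ with*

$$S_\varepsilon(\alpha,\beta)+|\Phi(\alpha)-\Phi(\beta)|^2\ge0\qquad\text{for all }\alpha,\beta$$

*if and only if $m\ge n_-$. There is one for which this expression is strictly positive whenever $\alpha\ne\beta$ if and only if $m\ge n_-+n_0$.*

*Proof.* If $m<n_-$, take a negative definite subspace $V$ of dimension $m+1$. By Step 1 and (5), the map $w\mapsto B(w_+,w_-)$ sends the unit sphere of $V$ equivariantly into $\{S_\varepsilon<0\}$. The Borsuk–Ulam theorem gives a pair in its image with $\Phi(\alpha)=\Phi(\beta)$, so the inequality fails. If $m<n_-+n_0$, argue in the same way with a nonpositive subspace and the set $\{S_\varepsilon\le0\}\setminus\Delta$.

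Conversely, take $\Phi_i(\alpha):=\sqrt\varepsilon\,K(u_\alpha,e_i)$ for $i\le n_-$. With $w=u_\alpha-u_\beta$, the bound (11) gives

$$S_\varepsilon(\alpha,\beta)+|\Phi(\alpha)-\Phi(\beta)|^2\ge\tfrac\varepsilon2\big(K(w-pw)-K(pw)\big)\ge0.$$

By Step 2, the middle expression vanishes only if $w\in\ker K$. Appending the $n_0$ coordinates of $p_0u_\alpha$ to $\Phi$ makes the inequality strict for $\alpha\ne\beta$. $\square$

## 4. Graph Minimizers, Universal Bounds, and the Depth of Continuum Collapse

For complete bipartite graphs, [4, Theorem 4.2] finds the threshold of positivity and evaluates $S_\varepsilon$ at the uniform measures on the two sides. That value is the global minimum throughout the indefinite regime.

**Theorem 4.1 (Complete bipartite graphs).** *Let $c$ be the path metric of the complete bipartite graph with sides $A,A'$ of sizes $a,b\ge2$ and edge length $\ell$. Put $s=e^{-\ell/\varepsilon}$, and assume $(a-1)(b-1)s^2>1$. Then*

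$$\min S_\varepsilon=\frac\varepsilon2\log\frac{(1+(a-1)s^2)(1+(b-1)s^2)}{ab\,s^2}.$$

*The only minimizers are the two ordered pairs of uniform measures on opposite sides. The set $\{S_\varepsilon<0\}$ has two components, both contractible.*

*Proof.* Let $E$ average a vector over each side. As computed in [4], the Gibbs matrix commutes with $E$, acts as $1-s^2>0$ on $\ker E$, and has determinant $(1-s^2)(1-(a-1)(b-1)s^2)<0$ on the two-dimensional range of $E$. So $n_-=1$, and Theorem 3.1(b) gives the last assertion.

The form $\kappa K(u)+\kappa K(v)-2K(u,v)$ is nonnegative on $\mathcal M_+^2$ and vanishes at a maximizing pair in $\mathcal U^2$. Since $\kappa>1$, replacing $(u,v)$ by $(Eu,Ev)$ strictly lowers it unless $u=Eu$ and $v=Ev$. A maximizing pair is therefore constant on each side. Its supports are disjoint, so they are $A$ and $A'$. Evaluating $R(\mathbf 1_A,\mathbf 1_{A'})$ gives the formula. $\square$

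**Theorem 4.2 (Depth on $n$ points).** *Let $|X|=n\ge2$, and let $c\ge0$ be symmetric and zero on the diagonal.*

(a) *One has $\min S_\varepsilon\ge-\frac\varepsilon2\log\lfloor n^2/4\rfloor$, and this constant is optimal for every $n$.*

(b) *If $c$ is a metric, then $\min S_\varepsilon\ge-\frac\varepsilon2\log\lfloor n/2\rfloor$. For every even $n\ge6$, some metric has $\min S_\varepsilon<-\frac\varepsilon2\log(n/8)$.*

(c) *Fix $\eta\in(0,\frac12)$. Given the Gibbs matrix of such a cost, with rational entries and not necessarily coming from a metric, it is NP-hard to approximate $\varepsilon^{-1}\min S_\varepsilon$ within additive error $(\frac12-\eta)\log n$.*

By (a), the constant guess $-\frac12\log(n/2)$ has error less than $\frac12\log n$. So the coefficient $\frac12$ in (c) is optimal unless P = NP. In contrast, the trichotomy decides whether the minimum is negative in polynomial time.

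*Proof. Proof of (a).* We may assume $\kappa>1$. Take a maximizing pair $u,v$, normalized as probability vectors. Their supports are disjoint, of sizes $a$ and $b$ with $a+b\le n$. Now $K(u,v)\le1$, $K(u)\ge1/a$ and $K(v)\ge1/b$. Hence $\kappa^2\le ab\le\lfloor n^2/4\rfloor$.

For optimality, split $X$ into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Use cost $0$ across the parts and cost $M$ between distinct points of the same part. Test with the two uniform measures and let $M\to\infty$.

*Proof of (b).* The triangle inequality gives $k(x,y)k(x',y)\le k(x,x')$, so $Ku(y)^2\le K(u)$ for every $y$. For the pair above, this yields $\kappa^2\le1/K(v)\le b$. By symmetry $\kappa^2\le\min(a,b)\le\lfloor n/2\rfloor$.

For the example, apply Theorem 4.1 with $a=b=n/2$ and $s^2=1/(a-1)$. It gives $\kappa^2=a^2/(4(a-1))>n/8$.

*Proof of (c).* Let $G$ be a graph with $N\ge2$ vertices and clique number $\omega$. Let $X$ be the vertex set of two disjoint copies of $G$. Put $k=1/N$ on edges and $k=1$ on all other pairs. By the Motzkin–Straus theorem [11], the adjacency form has maximum $1-1/\omega$ on the simplex. Thus

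$$\lambda:=\min_{u\in\mathcal P}K(u)=\frac1N+\Big(1-\frac1N\Big)\frac1\omega\in\Big[\frac1\omega,\frac2\omega\Big],$$

and the minimum is attained inside either copy. For probability vectors $K(u,v)\le1$, with equality when they lie in different copies. Hence $\kappa=1/\lambda\in[\omega/2,\omega]$.

An approximation as in (c) would determine $\omega$ within a factor $2(2N)^{1-2\eta}$, which is at most $N^{1-\eta}$ for large $N$. Approximating the clique number within $N^{1-\eta}$ is NP-hard [16]. $\square$

For $|x-y|^p$ with $p>2$, [4, Theorem 4.3] shows that negative values occur at every $\varepsilon$ once $X$ contains a segment. When $X$ has nonempty interior, we can determine their order.

**Theorem 4.3 (Super-quadratic costs).** *For $p>2$ and $d\ge1$ there is a constant $\kappa_{p,d}\in(1,\infty)$ with the following property. For every compact $X\subset\mathbb R^d$ with nonempty interior and $c(x,y)=|x-y|^p$,*

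$$\min S_\varepsilon\ge-\varepsilon\log\kappa_{p,d}\quad\text{for all }\varepsilon>0,\qquad\lim_{\varepsilon\to0}\varepsilon^{-1}\min S_\varepsilon=-\log\kappa_{p,d}.$$

*Moreover, $n_-\ge\gamma\,\varepsilon^{-d/p}$ for all small $\varepsilon$, with $\gamma=\gamma(X,p)>0$. A repair as in Corollary 3.3 therefore needs at least this many features.*

*Proof.* Work on $\mathbb R^d$ with $k=e^{-|x-y|^p}$, and let $\kappa_{p,d}$ be the supremum of $\kappa$ over compact subsets. This kernel is not positive semidefinite [13], so $\kappa_{p,d}>1$.

Let $u_j,v_j$ be the masses that $u,v\ge0$ give to the unit cubes $j+[0,1)^d$, $j\in\mathbb Z^d$. Then

$$K(u)\ge e^{-d^{p/2}}\sum_ju_j^2,\qquad K(u,v)\le\sum_{i,j}b_{i-j}u_iv_j,$$

with a summable sequence $(b_j)$. Young's inequality gives $\kappa_{p,d}<\infty$.

The problem on $X$ at regularization $\varepsilon$ has the same kernel as the problem on $\varepsilon^{-1/p}X$ at regularization $1$. The dilated set eventually contains a translate of any given compact set. Theorem 3.1(a) now gives both assertions about the minimum.

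Finally, fix a compactly supported $w$ with $K(w)=-1$, and let $w_j$ be its translate by $Mj$. For large $M$ we have $\sum_{j\ne0}|K(w,w_j)|<1$. By diagonal dominance, any finite family of these translates spans a negative definite subspace of dimension equal to its size. For small $\varepsilon$, the set $\varepsilon^{-1/p}X$ supports at least $\gamma\varepsilon^{-d/p}$ of them. $\square$

## 5. Re-Entrant Positivity for Graph Metrics

The re-entrant costs of [4, Theorem 5.2] violate the triangle inequality. The rank distance on matrices over a finite field gives metric examples. It is the path metric of the bilinear forms graph, whose spectrum was found by Delsarte [2]. Positive semidefiniteness at the integer parameters below appears in [7, Proposition 3.1]. We include the short classical computation and read off the topology from Theorem 3.1.

**Theorem 5.1 (Re-entrant graph metrics).** *Let $q$ be a prime power, $m\ge3$, $X=\mathbb F_q^{m\times m}$ and $c(x,y)=\operatorname{rank}(x-y)$. Put $\theta:=1/(\varepsilon\log q)$.*

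(a) *$S_\varepsilon\ge0$ if and only if $\theta\in\{1,\dots,m-2\}\cup[m-1,\infty)$.*

(b) *If $j<\theta<j+1$ with $j\in\{0,\dots,m-2\}$, then $\{S_\varepsilon<0\}\simeq\mathbb S^{N_j-1}$, where $N_j$ is the number of matrices whose rank lies in $\{j+2,j+4,\dots\}$.*

(c) *For all small $\delta>0$, the metric $c+\delta\mathbf 1_{x\ne y}$ has at least $m-2$ open intervals of $\varepsilon$ on which $S_\varepsilon>0$ off the diagonal. These are separated from each other, and from the positive phase at small $\varepsilon$, by values of $\varepsilon$ at which $\min S_\varepsilon<0$.*

*Proof. Proof of (a) and (b).* Put $s=q^{-\theta}$, and fix a nontrivial additive character $\psi$ of $\mathbb F_q$. The Gibbs matrix is diagonalized by the characters $x\mapsto\psi(\operatorname{tr}\xi^\top x)$. Rank is invariant under row and column operations, so the eigenvalue at a matrix $\xi$ of rank $r$ is

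$$\lambda_{m,r}(s)=\sum_xs^{\operatorname{rank}x}\,\psi(x_{11}+\dots+x_{rr}).$$

For $r\ge1$, write $x=\begin{pmatrix}a&b\\ b'&y\end{pmatrix}$ with $a$ a scalar. The rank of $x$ is independent of $a$ unless $b$ lies in the row space of $y$ and $b'$ lies in its column space. So only that case survives summation over $a$.

In that case write $b=fy$ and $b'=yg$. Then $\operatorname{rank}x=\operatorname{rank}y+\mathbf 1_{a\ne fyg}$, and

$$\sum_as^{\operatorname{rank}x}\psi(a)=(1-s)\,s^{\operatorname{rank}y}\,\psi(fyg).$$

The pairing $(b,b')\mapsto fyg$ between the row and column spaces is nondegenerate. Hence $\sum_{b,b'}\psi(fyg)=q^{\operatorname{rank}y}$. This gives $\lambda_{m,r}(s)=(1-s)\lambda_{m-1,r-1}(qs)$, and so

$$\lambda_{m,r}(s)=\lambda_{m-r,0}(q^rs)\prod_{i=0}^{r-1}(1-q^{i-\theta}),\qquad\lambda_{m-r,0}(q^rs)>0.$$

If $\theta$ is an integer or $\theta>m-1$, all these eigenvalues are nonnegative. If $j<\theta<j+1$, the eigenvalue is negative exactly when $r\in\{j+2,j+4,\dots\}$. Apply Theorem 3.1.

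*Proof of (c).* We use the diagonal shift of [4, Theorem 5.2]. The new Gibbs matrix is $e^{-\delta/\varepsilon}k+(1-e^{-\delta/\varepsilon})I$. It is positive definite whenever $k$ is positive semidefinite, and hence also near $\theta=1,\dots,m-2$ and for all $\theta\ge m-1$. For small $\delta$, it remains indefinite at the finitely many values $\theta=\frac12,\frac32,\dots,m-\frac32$. Theorem 3.1 completes the proof. $\square$

For example, take $q=2$ and $m=3$. The graph has $512$ vertices, of which $294$ have rank two and $168$ have rank three. Up to homotopy, the negative set is $\mathbb S^{293}$ for $0<\theta<1$. It is empty at $\theta=1$, returns as $\mathbb S^{167}$ for $1<\theta<2$, and is empty for $\theta\ge2$.
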